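# THE VALUE OF ADDITIONAL KNOTS IN DENSITY ESTIMATION BY STEP FUNCTIONS AND SPLINES

Claude

*Autonomous unpublished manuscript*

A density on the unit interval, lying between known positive bounds, is estimated by a spline of order $q$ with $d+k$ free knots. The squared $L^2$-error is compared with that of the best approximation with $d$ knots. For fixed $q$, $k$ and $d\ge 2q$ we show that the minimax excess error has the exact order $n^{-1/2}$ if $k=0$, $n^{-2s/(4s-1)}$ with $s=q+1-k$ if $1\le k\le q$, and $(\log n)/n$ if $k>q$. For step functions, one additional jump therefore gives $n^{-2/3}$. If $1\le k\le q$, least squares over uniformly bounded splines misses the optimal order by a power of $\log n$.

*Keywords:* density estimation, step functions, free-knot splines, minimax lower bounds, misspecified models

*Classification:* 62G07, 62C20, 41A15

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ whose common density $f$ belongs to

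$$\mathcal F:=\{f:\ f\text{ is a density on }[0,1),\ \rho\le f\le B\},\qquad 0<\rho<1<B<\infty .$$

Ferger and Venz [9] fit a step function with $d$ jumps to such data. They prove that it converges to the best $L^2$-approximation of $f$ with $d$ jumps, provided that this approximation is unique and well-separated. They give no rate. We ask how closely any estimator can approach the error of the best approximation, uniformly in $f$, and how the answer changes if the estimator may use a few more jumps.

The full pattern appears when step functions are regarded as splines of order one. Fix an integer $q\ge1$. For $T=(t_1,\dots,t_d)\in[0,1]^d$ let $V_T$ be the space of functions on $[0,1)$ spanned by the polynomials of degree less than $q$ and by

$$(x-t)_+^{q-j},\qquad t\text{ an entry of }T,\quad 1\le j\le\min\{q,\text{ multiplicity of }t\},$$

where $(x-t)_+^0:=\mathbf 1_{\{x\ge t\}}$. Then $S_d:=\bigcup_T V_T$ is the class of splines of order $q$ with at most $d$ knots. For $q=1$ it consists of the step functions with at most $d$ jumps. With $\|\cdot\|$ the $L^2$-norm, put

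$$D(g):=\|f-g\|^2,\qquad e_d(f):=\inf_{g\in S_d}\|f-g\|^2 .$$

The *regret* of an estimator $g_n$ and the *minimax regret with $k$ additional knots* are

$$\mathcal R_n(g_n):=\sup_{f\in\mathcal F}\{\mathbb E_fD(g_n)-e_d(f)\},\qquad \mathcal R_n^*(d,k):=\inf\mathcal R_n(g_n),$$

where the infimum runs over all estimators with values in $S_{d+k}$. Our main result is that, for fixed $q$, $k$ and $d\ge2q$,

$$\mathcal R_n^*(d,k)\asymp\varphi_n:=\begin{cases}n^{-1/2},&k=0,\\ n^{-2s/(4s-1)},&1\le k\le q,\quad s:=q+1-k,\\ (\log n)/n,&k>q.\end{cases}\tag{1}$$

Thus each of the first $q+1$ additional knots improves the exponent, and further knots do not improve the order.

The intermediate lower bounds come from a density with two distant bumps of width $w$, where $d$ knots suffice to fit only one of them. The data cannot tell which bump is slightly higher, and the wrong choice costs $\sqrt{w/n}$. A spline supported near the other bump needs $q+1$ knots. For a suitable shape of the bumps, $k\le q$ spare knots recover only $w^{2s}$. Balancing the two terms gives (1).

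It is known that estimators confined to a non-convex class can have slow rates [4, 11, 14], and that mixing two members of the class can restore fast rates [2, 12]. Mixing doubles the number of knots. To our knowledge, the intermediate exponents in (1) are new, as is the fact that exactly $q+1$ additional knots are needed for the fast rate. Remark 3.10 gives details.

Section 2 contains a stability property of spline projections and defines two estimators. We prove (1) in section 3. Section 4 shows that least squares loses a logarithmic factor when $1\le k\le q$, and section 5 lists special cases.

## 2. ESTIMATION WITH ADDITIONAL KNOTS

Throughout, $d\ge1$, $n\ge2$ and $\lambda_n:=(\log n)/n$. Positive constants $c,C$ depend only on $q,d,k,\rho,B$ and may change from line to line. We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|_I$ for the norm of $L^2(I)$, $f_T$ for the orthogonal projection of $f$ onto $V_T$, and $(T,U)$ for the concatenation of two knot vectors. We use three facts about splines.

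**(S1)** By Shadrin's theorem [15], there is a constant $\Lambda_q\ge 1$ such that $\|v_T\|_\infty\le\Lambda_q\|v\|_\infty$ for all bounded $v$ and all knot vectors $T$. (Multiple knots follow from simple ones by passing to the limit.) We put $M:=\Lambda_qB$.

**(S2)** Let $U$ have $i\le q+1$ entries, none repeated more than $q$ times. Let $\beta_U(x)$ be the divided difference of $t\mapsto(x-t)_+^{q-1}$ at the nodes $U$. Then $\beta_U\in V_U$. If $i\le q$, the Hermite–Genocchi formula gives

$$\beta_U(x)=(-1)^{i-1}\binom{q-1}{i-1}\,\mathbb E(x-\xi_U)_+^{q-i}\tag{2}$$

for a random point $\xi_U$ in the convex hull of $U$. If $i=q+1$, then $\beta_U$ is a multiple of a B-spline. It vanishes outside the convex hull of $U$, and $|\beta_U|\le1/\operatorname{diam}U$. See [7, Chapters 4 and 5].

**(S3)** Every $h\in S_m$ is a sum of at most $m+q$ multiples of B-splines, each of which lies in $S_{q+1}$ and has norm at most $C_q\|h\|$. This is the stability of the B-spline basis [7, Chapter 5].

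The central quantity is the *gain* that $k$ further knots can bring to $T$:

$$G(T):=\sup_{U\in[0,1]^k}\|f_{(T,U)}-f_T\|^2=\sup_{U\in[0,1]^k}\{D(f_T)-D(f_{(T,U)})\}\le B.$$

For $v\in V_{(T,U)}$ we have $\langle f-f_T,v\rangle=\langle f_{(T,U)}-f_T,v\rangle$. Hence

$$|\langle f-f_T,v\rangle|\le\sqrt{G(T)}\,\|v\|\qquad\forall\,v\in V_{(T,U)},\ U\in[0,1]^k.\tag{3}$$

The following proposition says that projections with small gain are close to each other, and closer still if their knots are close.

**Proposition 2.1.** Let $1\le k\le q$, $s=q+1-k$ and $f\in\mathcal F$. If $T,T'\in[0,1]^d$ satisfy $\max_i|t_i-t_i'|\le\varepsilon$ and $G(T),G(T')\le\gamma$, then

$$\|f_T-f_{T'}\|^2\le C\big\{(\gamma\varepsilon)^{1/(2s)}+\gamma^{1/(2s-1)}\big\}.$$

*Proof.* Define

$$R_T(t):=\int_0^1(f-f_T)(x)\,(x-t)_+^{s-1}\,\mathrm dx,\qquad\text{so that}\quad R_T^{(s)}=(-1)^s(s-1)!\,(f-f_T)\ \text{ a.e.}\tag{4}$$

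Let $\tau$ be an entry of $T$ and let $t\ne\tau$. For $1\le i\le k$ let $U_i$ consist of $i$ copies of $\tau$ and $k+1-i$ copies of $t$. By the recurrence for divided differences and (2), the following sum telescopes:

$$(t-\tau)\sum_{i=1}^k\beta_{U_i}(x)=(-1)^{k-1}\binom{q-1}{k-1}\big\{(x-t)_+^{s-1}-(x-\tau)_+^{s-1}\big\}.$$

One copy of $\tau$ is already in $T$, so (3) applies to each $\beta_{U_i}$. By (S2), $\|\beta_{U_i}\|\le C|t-\tau|^{-1/2}$. Therefore

$$|R_T(t)-R_T(\tau)|\le C\sqrt{\gamma|t-\tau|},\tag{5}$$

and the same holds for $T'$.

The entries of $T$ and $T'$ cut $[0,1)$ into at most $2d+1$ intervals. Let $I$ be one of them, of length $\ell$. There are entries $\tau$ of $T$ and $\tau'$ of $T'$ within distance $\ell+\varepsilon$ of all points of $I$. On $I$ the function

$$H:=R_{T'}-R_{T'}(\tau')-R_T+R_T(\tau)$$

is bounded by $C\sqrt{\gamma(\ell+\varepsilon)}$, by (5). Its $s$th derivative is $\pm(s-1)!\,h$ with $h:=f_T-f_{T'}$. So $H$ is a polynomial of degree less than $q+s$ on $I$, and Markov's inequality for polynomials gives $\sup_I|h|\le C\ell^{-s}\sqrt{\gamma(\ell+\varepsilon)}$. Also $|h|\le2M$ by (S1). It follows that

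$$\|h\|_I^2\le C\min\{\ell,\gamma\varepsilon\ell^{1-2s}\}+C\min\{\ell,\gamma\ell^{2-2s}\}\le C(\gamma\varepsilon)^{1/(2s)}+C\gamma^{1/(2s-1)}.$$

Summing over $I$ completes the proof. □

We now define the estimators. Put

$$\nu_n(g):=\frac1n\sum_{i=1}^ng(X_i)-\langle f,g\rangle,\qquad L_n(g):=\|g\|^2-\frac2n\sum_{i=1}^ng(X_i)=D(g)-\|f\|^2-2\nu_n(g).$$

The *least squares estimator* $\hat f_n$ minimizes $L_n$, up to an error $1/n$, over all $g\in S_{d+k}$ with $|g|\le M$. For $q=1$ and $k=0$ this is the method of [9], except that we bound the levels instead of the distances between the jumps.

The *paired estimator* $\tilde f_n$ is the second component of a pair $(g,g')$ that minimizes, up to an error $1/n$,

$$L_n(g)+L_n(g')\quad\text{subject to}\quad g\in V_T,\quad g'\in V_{(T,U)},\quad |g|,|g'|\le M,\tag{6}$$

where $T\in[0,1]^d$ and $U\in[0,1]^k$ vary freely. So $\tilde f_n\in S_{d+k}$, but $d$ of its knots must also give a good fit on their own.

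Both infima are unchanged if knots and coefficients are restricted to rational values (approximate the knots from the left). Measurable versions therefore exist, and our results hold for any of them.

## 3. LOWER AND UPPER BOUNDS FOR THE MINIMAX REGRET

**Theorem 3.1.** Let $q\ge1$, $d\ge2q$ and $k\ge0$ be fixed, and let $\varphi_n$ be as in (1). Then for all sufficiently large $n$

$$c\,\varphi_n\le\mathcal R_n^*(d,k)\le C\varphi_n .$$

The upper bound holds for every $d\ge1$. It is attained by $\tilde f_n$ if $1\le k\le q$, and by $\hat f_n$ otherwise.

Lemmas 3.2–3.5 prepare the lower bound and Lemmas 3.6–3.8 the upper bound. The first lemma reduces the lower bound to a problem of approximation.

**Lemma 3.2.** Let $f_0\in\mathcal F$ and $g_1,g_2\in\mathcal F\cap S_d$. Suppose that $\delta:=\|g_1-g_2\|\ge n^{-1/2}$ and that $\|f_0-g_i\|^2\le e_{d+k}(f_0)+\Delta$ for $i=1,2$, where $\Delta\ge0$. Then

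$$\mathcal R_n^*(d,k)\ge\frac{\sqrt\rho}{16}\,\frac{\delta}{\sqrt n}-\Delta .$$

*Proof.* Put $\eta:=\sqrt\rho/(2\delta\sqrt n)<1$ and $f_i:=(1-\eta)f_0+\eta g_i\in\mathcal F$. For every $g\in S_{d+k}$,

$$\begin{aligned}\|f_i-g\|^2-\|f_i-g_i\|^2&=(1-\eta)\big(\|f_0-g\|^2-\|f_0-g_i\|^2\big)+\eta\|g-g_i\|^2\\&\ge\eta\|g-g_i\|^2-\Delta.\end{aligned}\tag{7}$$

The Kullback–Leibler divergence between the laws of the sample under $f_1$ and $f_2$ is at most $n\|f_1-f_2\|^2/\rho=1/4$. By Pinsker's inequality their total variation distance is less than $1/2$. Since $\|g-g_1\|^2+\|g-g_2\|^2\ge\delta^2/2$ for all $g$, every estimator satisfies $\max_i\mathbb E_{f_i}\|g_n-g_i\|^2\ge\delta^2/8$. Now use (7) and $e_d(f_i)\le\|f_i-g_i\|^2$. □

**Lemma 3.3.** Let $f\in\mathcal F$, and let $f_i=f+h_i$, $1\le i\le N$, be densities. Suppose that $\int h_ih_j/f\le0$ for $i\ne j$ and that $\|h_i\|^2\le\rho(\log N)/(2n)$. Then every event $A$ determined by the sample satisfies

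$$P_f(A)\ge\frac1N\sum_{i=1}^NP_{f_i}(A)-N^{-1/4}.$$

*Proof.* We have $0\le\int f_if_j/f=1+\int h_ih_j/f$. So the $\chi^2$-divergence of the mixture from $P_f$ is

$$N^{-2}\sum_{i,j}\Big(1+\int h_ih_j/f\Big)^n-1\le N^{-1}e^{(\log N)/2}=N^{-1/2}.$$

Its square root bounds the total variation distance. □

Let $\mathcal N_p$ be the $p$-fold convolution of $\mathbf 1_{[0,1)}$. For $0\le m\le q$ let $\psi_m$ be the $m$th derivative of $\mathcal N_{q+m}$, normalized in $L^2(\mathbb R)$. It is a spline of order $q$ with support $[0,q+m]$, and it is orthogonal to the polynomials of degree less than $m$. Its $(q-1)$th derivative jumps at each of the $q+m+1$ simple knots $0,\dots,q+m$.

We call $u(x)=\psi_m((x-x_0)/w)$ a *bump of type $m$ and width $w$*. Note that $\|u\|^2=w$. The *knots of $g\in V_T$ in $I$* are the entries of $T$ in the interior of $I$, counted with multiplicity.

**Lemma 3.4.** Let $u$ be a bump of type $m$ and width $w$, supported in the middle third of an interval $I\subseteq[0,1)$. Let $g$ be a spline of order $q$ with $j$ knots in $I$.

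(a) If $j\le q$ and $\sigma$ is an integer with $1\le\sigma\le\min\{m+1,q+1-j\}$, then

$$|\langle u,g\rangle|\le Cw^\sigma|I|^{1/2-\sigma}\|g\|_I\qquad\text{and}\qquad\|u-g\|_I^2\ge w-Cw^{2\sigma}|I|^{1-2\sigma}.$$

(b) If $j=0$ and $m=q$, then $\langle u,g\rangle=0$ and $\|u-g\|_I^2\ge w$.

(c) If $j\le q+m$, then $\|u-g\|_I^2\ge cw$.

*Proof.* (a) We first show that, wherever the knots lie,

$$|g^{(\sigma-1)}|\le C|I|^{1/2-\sigma}\|g\|_I\quad\text{a.e. on the middle third of }I.\tag{8}$$

By scaling we may take $I=[0,1)$. Each outer third contains an open interval of length $1/(3q+3)$ without knots. On these two intervals $g$ equals polynomials $P$ and $Q$, whose coefficients are bounded by $C\|g\|_I$. Let $t_1\le\dots\le t_l$, $l\le j$, be the knots between the intervals. On the convex hull of the two intervals we can write, in Newton form,

$$g=P+\sum_{i=1}^lc_i\,\beta_{(t_1,\dots,t_i)}.$$

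By (2), on the right interval $\beta_{(t_1,\dots,t_i)}$ is a polynomial of degree exactly $q-i$. Its coefficients are bounded by $C$, and the leading one has modulus at least one. Comparing coefficients with $Q-P$ gives $|c_i|\le C\|g\|_I$ successively for $i=1,\dots,l$. Since $\sigma-1\le q-i$, formula (2) also shows that the $(\sigma-1)$th derivative of each $\beta_{(t_1,\dots,t_i)}$ is bounded by $C$. This proves (8).

Since $\sigma-1\le m$, the bump $u$ is the $(\sigma-1)$th derivative of a function with the same support and with $L^1$-norm at most $Cw^\sigma$. The derivatives of $g$ of order less than $\sigma-1$ are absolutely continuous in the interior of $I$. Integrating by parts $\sigma-1$ times and using (8) gives the first inequality. The second follows from $\|u-g\|_I^2=w-2\langle u,g\rangle+\|g\|_I^2$.

(b) Here $g$ is a polynomial of degree less than $q$ on $I$.

(c) The $q+m+1$ open intervals of length $w$ centred at the knots of $u$ are disjoint and lie in $I$. One of them contains no knot of $g$. There $g$ is a polynomial of degree less than $q$, and $u$ is not. By scaling, their squared distance on this interval is at least $cw$. □

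Let $0\le k\le q$, $s=q+1-k$ and

$$K:=q+s=2q+1-k\le d.$$

A bump of type $s-1$ has $K$ knots. The point of this choice is that $K+k$ knots are one too few to place $q+1$ knots near each of two bumps.

Let $I_1,I_2,I_3$ be the thirds of $[0,1)$, from left to right. To use up the other $d-K$ knots, fix distinct points $z_j$ in the interior of $I_3$ and put $b(x):=\sum_{j=1}^{d-K}(x-z_j)_+^{q-1}$. The argument for Lemma 3.4(c) shows that

$$\|b-g\|_{I_3}^2\ge c\quad\text{if }g\text{ has fewer than }d-K\text{ knots in }I_3.\tag{9}$$

**Lemma 3.5.** In this setting let $u_1,u_2$ be bumps of type $s-1$ and width $w$, centred in $I_1$ and $I_2$, and let $v:=b+u_1+u_2$. For all sufficiently small $w$,

$$e_{d+k}(v)\ge w-Cw^{2s}\quad\text{if }1\le k\le q,\qquad e_d(v)\ge w\quad\text{if }k=0.$$

*Proof.* Let $g\in S_{d+k}$ have $j_i$ knots in $I_i$. By (9) we may assume $j_3\ge d-K$, so that $j_1+j_2\le2q+1$. One of $j_1,j_2$ is then at most $q$, say $j_2$.

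If $j_2\le k$, apply Lemma 3.4(a) with $\sigma=s$ on $I_2$, or Lemma 3.4(b) when $k=0$.

If $j_2>k$, then $j_1\le K-1$. Lemma 3.4(c) on $I_1$ and Lemma 3.4(a) with $\sigma=1$ on $I_2$ give $\|v-g\|^2\ge cw+w-Cw^2\ge w$. □

We turn to the stochastic estimates. They are uniform in $f\in\mathcal F$. Let $\mathcal H:=\{h\in S_{2(d+k)}:|h|\le2M\}$.

The sets $\{p>y\}$ and $\{p<y\}$, for a polynomial $p$ of degree less than $q$, are unions of at most $q$ intervals. Integrating over $y$ gives, for every finite signed measure $\mu$ and every interval $I$,

$$\Big|\int_Ip\,\mathrm d\mu\Big|\le2q\,\sup_I|p|\ \sup\{|\mu(J)|:J\subseteq I\text{ an interval}\}.\tag{10}$$

We also use Bernstein's inequality in the form

$$P\Big(|\nu_n(h)|>\|h\|\sqrt{2Bx/n}+\|h\|_\infty\,x/n\Big)\le2e^{-x},\qquad x>0.\tag{11}$$

**Lemma 3.6.** We have $\mathbb E\sup_{h\in\mathcal H}|\nu_n(h)|\le Cn^{-1/2}$. Moreover, there is a random variable $Z_n\ge1$ with $\mathbb EZ_n^2\le C$ such that

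$$|\nu_n(h)|\le Z_n\big(\sqrt{\lambda_n}\,\|h\|+\lambda_n\big)\qquad\forall\,h\in\mathcal H.\tag{12}$$

Consequently $W_n:=3Z_n^2\lambda_n$ satisfies $\mathbb EW_n\le C\lambda_n$ and

$$2|\nu_n(h)|\le\kappa\|h\|^2+W_n/\kappa\qquad\forall\,h\in\mathcal H,\ 0<\kappa\le1.\tag{13}$$

*Proof.* The first claim follows from (10) and the Dvoretzky–Kiefer–Wolfowitz inequality [13].

Let $Z$ be the supremum of $|\nu_n(\mathbf 1_J)|/(\sqrt{\lambda_n|J|}+\lambda_n)$ over all intervals $J$. Every $J$ lies between two intervals, possibly empty, with endpoints in $n^{-1}\mathbb Z$ and with lengths differing by at most $2/n$. Applying (11) with $x=z\log n$ to all these grid intervals gives $P(Z>Cz)\le2n^{2-z}$ for $z\ge2$. Hence $\mathbb EZ^2\le C$.

On each polynomial piece $I$ of $h\in\mathcal H$ we have $\sup_I|h|\le2M$ and $\sqrt{|I|}\sup_I|h|\le C\|h\|_I$. So (10) yields (12) with $Z_n=1+CZ$. Finally, (13) follows from $2Z_n\sqrt{\lambda_n}\|h\|\le\kappa\|h\|^2+Z_n^2\lambda_n/\kappa$. □

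For projections with small gain, Proposition 2.1 removes the logarithm.

**Lemma 3.7.** Let $1\le k\le q$. There is a random variable $Y_n$ with $\mathbb EY_n\le C\varphi_n$ such that

$$2\nu_n(f_T-f_{T'})\le\tfrac16\{G(T)+G(T')\}+Y_n\qquad\forall\,T,T'\in[0,1]^d.$$

*Proof.* Fix $\gamma\in[\varphi_n,2B]$ and let $\mathcal T:=\{T:G(T)\le\gamma\}$. For each $j\ge0$ choose one point of $\mathcal T$ in every dyadic cube of side $2^{-j}$ that meets $\mathcal T$. For $T\in\mathcal T$ let $T_j$ be the point chosen in the cube containing $T$. Let $j_*$ be the least integer $j\ge0$ with $2^{-j}\le\gamma^{1/(2s-1)}$. Then $j_*\le C\log n$, and Proposition 2.1 gives

$$\|f_{T_j}-f_{T_{j-1}}\|^2\le C(\gamma2^{-j})^{1/(2s)}\quad(1\le j\le j_*),\qquad\|f_T-f_{T_{j_*}}\|^2\le C\gamma^{1/(2s-1)}.$$

There are at most $2^{jd}$ pairs $(T_j,T_{j-1})$. By (11) and a union bound,

$$\Big(\mathbb E\max_{T\in\mathcal T}\nu_n(f_{T_j}-f_{T_{j-1}})^2\Big)^{1/2}\le C(\gamma2^{-j})^{1/(4s)}\sqrt{j/n}+Cj/n .$$

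The sum of these bounds over $1\le j\le j_*$ is at most $C\gamma^{1/(4s)}n^{-1/2}+C(\log n)^2/n$. The second term is dominated by the first, because $\gamma^{1/(4s)}\ge n^{-1/6}$. To the remainder $f_T-f_{T_{j_*}}$ we apply (12). Since $T_0$ is the same for all $T$, we obtain a random variable $Y(\gamma)\ge0$ that bounds $2\nu_n(f_T-f_{T'})$ for all $T,T'\in\mathcal T$ and satisfies

$$\mathbb EY(\gamma)^2\le C\gamma^{1/(2s)}/n+C\lambda_n\gamma^{1/(2s-1)}.$$

Let $\gamma_l:=2^l\varphi_n$ for $0\le l\le l_*$, where $l_*\le C\log n$ is the least index with $\gamma_{l_*}\ge B$. Given any $T,T'$, take the least $l$ with $G(T),G(T')\le\gamma_l$. Then either $l=0$ or $\gamma_l/12\le\{G(T)+G(T')\}/6$. As $y\le\gamma_l/12+3y^2/\gamma_l$ for all $y$, the asserted inequality holds with

$$Y_n:=\varphi_n+3\sum_{l=0}^{l_*}Y(\gamma_l)^2/\gamma_l .$$

Finally $1/n=\varphi_n^{2-1/(2s)}$, and therefore

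$$\mathbb EY_n\le C\varphi_n+C(\log n)^2\varphi_n^{\,1+1/(2s-1)-1/(2s)}\le C\varphi_n.\qquad\square$$

**Lemma 3.8.** Let $k\ge1$ and $T\in[0,1]^d$. Put $h:=\hat f_n-f_T$ and $\mathcal E_T:=D(\hat f_n)-D(f_T)$. Then for $0<\kappa\le1$

$$\|h\|^2=\mathcal E_T+2\langle f-f_T,h\rangle,\qquad \mathcal E_T\le-\tfrac12G(T)+\kappa\|h\|^2+3W_n/\kappa+1/n.$$

*Proof.* The identity follows by expanding the square. For any $U\in[0,1]^k$, (S1) gives $L_n(\hat f_n)\le L_n(f_{(T,U)})+1/n$, that is,

$$\mathcal E_T\le-\|f_{(T,U)}-f_T\|^2+2\nu_n(h)-2\nu_n(f_{(T,U)}-f_T)+1/n .$$

Apply (13) to the two stochastic terms, with parameters $\kappa$ and $1/2$, and optimize over $U$. □

*Proof.* [Theorem 3.1] We turn a function $v$ into a density by setting $\bar v:=1+a(v-\int v)$. All functions to which we apply this, here and in section 4, are bounded by a constant $C_0$. We fix $a>0$ with $2aC_0\le\min\{1-\rho,B-1\}$, so that $\bar v\in\mathcal F$. Note that $e_j(\bar v)=a^2e_j(v)$. Also $\|\bar v_1-\bar v_2\|\le a\|v_1-v_2\|$, with equality if $\int v_1=\int v_2$.

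*Lower bound for $1\le k\le q$.* Here $K\le2q\le d$. Take $v$ from Lemma 3.5 and put $v_i:=b+u_i\in S_d$. Then $\|v-v_i\|^2=w$. Lemma 3.2, with $f_0=\bar v$, $g_i=\bar v_i$, $\delta=a\sqrt{2w}$ and $\Delta=Cw^{2s}$, gives

$$\mathcal R_n^*(d,k)\ge c\sqrt{w/n}-Cw^{2s}$$

whenever $w$ is small and $\delta\ge n^{-1/2}$. For $w=\theta n^{-1/(4s-1)}$ the right side equals $(c\sqrt\theta-C\theta^{2s})\varphi_n$. Choose the constant $\theta$ small.

*Lower bound for $k=0$.* If $d\ge2q+1$, the same argument applies with a fixed small $w$ and $\Delta=0$.

If $d=2q$, let $u_1,u_2$ be bumps of type $0$ and fixed small width $w$, centred in the two halves of $[0,1)$. Then $v:=u_1+u_2$ is a.e. symmetric about $1/2$, and $e_d(v)\le w$ since $d\ge q+1$. Choose a projection $v_1$ of $v$ onto some $V_T$, $T\in[0,1]^d$, with $\|v-v_1\|^2\le e_d(v)+1/n$. Let $v_2$ be its reflection. Both are bounded by (S1), and

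$$w-1/n\le\langle v,v_1\rangle=\|v_1\|^2\le2w.$$

One half, say the second, contains at most $q$ knots of $v_1$. Lemma 3.4(a) gives $|\langle u_2,v_1\rangle|\le Cw^{3/2}$. For large $n$ it follows that

$$\langle u_1,v_1-v_2\rangle=\langle v,v_1\rangle-2\langle u_2,v_1\rangle\ge w/2 .$$

Thus $\|v_1-v_2\|\ge\sqrt w/2$, and Lemma 3.2 applies with $\delta\ge c$ and $\Delta=a^2/n$.

*Lower bound for $k>q$.* Take $N=\lfloor\sqrt n\rfloor$ bumps $u_i$ of type $0$ and width $w=\theta\lambda_n$ with disjoint supports. The densities $f\equiv1$ and $f_i:=\bar u_i$ lie in $S_d$. For $i\neq j$ we have $\langle f_i-1,f_j-1\rangle=-a^2(\int u_i)^2$. Moreover $\delta^2:=\|f_i-1\|^2\sim a^2w$. So Lemma 3.3 applies if $\theta$ is small.

Let $A:=\{\|g_n-1\|\ge\delta/2\}$. For large $n$, either $P_f(A)\ge1/4$, or $P_{f_i}(A^c)\ge1/2$ for some $i$. In both cases $\mathcal R_n(g_n)\ge\delta^2/16\ge c\lambda_n$.

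*Upper bound for $k=0$.* By (S1), $D(\hat f_n)-D(f_T)\le2\sup_{h\in\mathcal H}|\nu_n(h)|+1/n$ for all $T$. Apply Lemma 3.6.

*Upper bound for $1\le k\le q$.* For a pair $(g,g')$ that is admissible in (6), put

$$A:=\|g-f_T\|^2,\qquad\Gamma:=\|f_{(T,U)}-f_T\|^2,\qquad A':=\|g'-f_{(T,U)}\|^2.$$

By Pythagoras' theorem,

$$\begin{aligned}L_n(g)+L_n(g')={}&2L_n(f_T)+A-\Gamma+A'\\&-2\nu_n(g-f_T)-2\nu_n(f_{(T,U)}-f_T)-2\nu_n(g'-f_{(T,U)}).\end{aligned}$$

By (13), the second line has modulus at most $(A+\Gamma+A')/3+9W_n$.

Mark the quantities belonging to the estimator by a tilde, and let $W':=18W_n+1/n$. We compare the estimator with the pairs $(f_T,f_{(T,U)})$, which are admissible by (S1), and optimize over $U$. This gives

$$2L_n(f_{\tilde T})-\tfrac43\tilde\Gamma\le2L_n(f_T)-\tfrac23G(T)+W'\qquad\forall\,T\in[0,1]^d.\tag{14}$$

The choice $T=\tilde T$ shows that $\tilde\Gamma\ge\frac12G(\tilde T)-\frac34W'$. Next, replace only the second component of the minimizing pair by $f_{(\tilde T,\tilde U)}$. Together with (13) this gives $\tilde A'\le\tilde A'/3+3W_n+1/n$, so that $\tilde A'\le\frac32W'$.

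Since $D(\tilde f_n)=D(f_{\tilde T})-\tilde\Gamma+\tilde A'$, inequality (14) and Lemma 3.7 yield, for every $T$,

$$\begin{aligned}D(\tilde f_n)-D(f_T)&\le2\nu_n(f_{\tilde T}-f_T)-\tfrac13\tilde\Gamma-\tfrac13G(T)+2W'\\&\le2\nu_n(f_{\tilde T}-f_T)-\tfrac16\{G(\tilde T)+G(T)\}+3W'\le Y_n+3W'.\end{aligned}$$

Taking the supremum over $T$ and then expectations gives $\mathcal R_n(\tilde f_n)\le C\varphi_n$.

*Upper bound for $k>q$.* Now (3) applies to every B-spline. In the notation of Lemma 3.8, (S3) therefore gives $|\langle f-f_T,h\rangle|\le C\sqrt{G(T)}\,\|h\|$. Hence $\|h\|^2\le2\mathcal E_T+C_1G(T)$ for a constant $C_1\ge2$. With $\kappa:=1/(2C_1)$, Lemma 3.8 yields $(1-2\kappa)\mathcal E_T\le3W_n/\kappa+1/n$ for all $T$. So $\mathcal R_n(\hat f_n)\le C\lambda_n$. □

**Remark 3.9.** The assumptions of [9] do not remove the lower bound $n^{-1/2}$. Let $q=1$, $k=0$ and $d\ge3$. Then $\Delta=0$ in (7), so $g_i$ is the unique best approximation of $f_i$. It has exactly $d$ jumps and positive distance from $S_{d-1}$. By (7), $e_{d-1}(f_i)>e_d(f_i)$, which is the condition of being well-separated. Thus no estimator with $d$ jumps, including those of [9], has a uniform rate better than $n^{-1/2}$ on the class considered there.

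**Remark 3.10.** The perturbation in Lemma 3.2, towards one of two best approximations, is the device of Lee, Bartlett and Williamson [11] and Mendelson [14]. We have added the slack $\Delta$. Bellec [4] proves slow rates for estimators that select from a finite dictionary in density estimation, and fast rates for mixtures. Fast rates for mixtures of two elements were obtained in regression by Audibert [2] and by Liang, Rakhlin and Sridharan [12], who use offset bounds of the type (13). These results do not address the range $0<k<d$.

Adding two criteria, as in (6), is suggested by $Q$-aggregation [4, 6]. Here it serves to make the fit use a fixed share of $G(\tilde T)$. The step for $k>q$ resembles the analysis of greedy sparse approximation [16]. The lower bound $(\log n)/n$ is of a classical kind, see Birgé and Massart [5] for step densities, and is included for completeness.

For discrete distributions, the histogram algorithms in [1, 8, 10] enlarge the number of pieces by a constant or polylogarithmic factor. Those in [1, 8] also multiply the approximation error by a constant. Finally, cube-root asymptotics for the best split point of a fixed smooth regression function appear in Banerjee and McKeague [3]. Our rate $n^{-2/3}$ has a different origin: it is uniform and needs neither smoothness nor uniqueness.

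## 4. THE RATE OF THE LEAST SQUARES ESTIMATOR

One might expect least squares with $d+k$ knots to be optimal for every $k$. It is not.

**Theorem 4.1.** Let $1\le k\le q$ and $d\ge2q$ be fixed, and let $s=q+1-k$. Then for all sufficiently large $n$

$$c\Big(\frac{\log n}n\Big)^{2s/(4s-1)}\le\mathcal R_n(\hat f_n)\le C\Big(\frac{\log n}n\Big)^{2s/(4s-1)}.$$

*Proof.* *Upper bound.* Let $R_T$ be as in (4). Taking $U=(t,\dots,t)$ in (3) gives $\|R_T\|_\infty\le\sqrt{G(T)}$, and (S1) gives $\|R_T^{(s)}\|_\infty\le C$. The Landau–Kolmogorov inequality on $[0,1]$, see [7, Chapter 2], states that

$$\|R^{(s-1)}\|_\infty\le C\big(y^{1-s}\|R\|_\infty+y\|R^{(s)}\|_\infty\big),\qquad0<y\le1 .$$

With $y=(G(T)/B)^{1/(2s)}$ it shows that $|\int_t^1(f-f_T)|\le CG(T)^{1/(2s)}$ for all $t$. (If $G(T)=0$, then $R_T=0$ and this is trivial.) By (10), $|\langle f-f_T,h\rangle|\le CG(T)^{1/(2s)}$ for all $h\in\mathcal H$. Lemma 3.8 now gives, for every $T$,

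$$\begin{aligned}(1-\kappa)\mathcal E_T&\le-\tfrac12G(T)+C\kappa G(T)^{1/(2s)}+3W_n/\kappa+1/n\\&\le C\kappa^{2s/(2s-1)}+3W_n/\kappa+1/n.\end{aligned}$$

The choice $\kappa=\frac12\lambda_n^{(2s-1)/(4s-1)}$ proves the upper bound.

*Lower bound.* We use one bump that can be fitted with $K$ knots, and many slightly smaller bumps that each need $K+k=2q+1$ knots. Put

$$w:=\theta\lambda_n^{1/(4s-1)},\qquad\eta:=c_1\sqrt{\lambda_n/w},\qquad N:=\lfloor n^{1/(8s)}\rfloor .$$

Fix $c_1>0$ so that $16a^2c_1^2\lambda_n\le\rho(\log N)/(2n)$ for large $n$. The constant $\theta>0$ is chosen small afterwards. We have $\eta\to0$, $Nw\to0$ and

$$\eta w=c_1\sqrt\theta\,\lambda_n^{2s/(4s-1)},\qquad w^{2s}=c_1^{-1}\theta^{(4s-1)/2}\,\eta w.\tag{15}$$

Let $u_0$ be a bump of type $s-1$ centred in $I_1$. Divide the middle third of $I_2$ into equal intervals $J_1,\dots,J_N$, and let $u_i$ be a bump of type $q$ centred in $J_i$. All bumps have width $w$. Define

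$$v:=b+u_0+(1-\eta)\sum_{i=1}^Nu_i,\qquad f:=\bar v=c_0+av,\qquad g_i:=c_0+a(b+u_i)\quad(0\le i\le N),$$

where $c_0:=1-a\int v$. Then $g_0\in S_d$, all $g_i$ lie in $S_{d+k}$ and are bounded by $M$, and

$$D(g_0)=a^2N(1-\eta)^2w,\qquad D(g_i)=D(g_0)+2a^2\eta w\quad(i\ge1).\tag{16}$$

*Step 1. Every $g\in S_{d+k}$ with more than $k$ knots in $I_2$ satisfies, for large $n$,*

$$D(g)\ge D(g_0)+a^2\eta w.\tag{17}$$

Write $g=c_0+ap$. By (9) and $Nw\to0$ we may assume that $I_1$ and $I_2$ together contain at most $2q+1$ knots. Then $I_1$ contains at most $K-1$. Put

$$y_0:=w-\|u_0-p\|_{I_1}^2,\qquad y_i:=(1-\eta)^2w-\|(1-\eta)u_i-p\|_{J_i}^2\quad(i\ge1).$$

Then $D(g)-D(g_0)\ge a^2(w-\sum_{i\ge0}y_i)$, so it suffices to show that $\sum_iy_i\le(1-\eta)w$.

By Lemma 3.4(b), $y_i\le0$ for every $J_i$ without knots. By Lemma 3.4(a), each of the intervals $I_1,J_1,\dots,J_N$ with at most $q$ knots contributes at most $CNw^2=o(w)$. At most $2q+1$ of these intervals contain a knot, and at most one contains more than $q$ knots.

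Unless some $J_i$ contains all $2q+1$ knots, Lemma 3.4(c) bounds the contribution of this exceptional interval by $(1-c)w$. Then $\sum_iy_i\le(1-c+o(1))w$, which suffices.

If some $J_i$ contains all $2q+1$ knots, the other intervals contain none. Lemma 3.4(a) with $\sigma=s$ gives $y_0\le Cw^{2s}$, so $\sum_iy_i\le(1-\eta)^2w+Cw^{2s}$. By (15) this is at most $(1-\eta)w$ if $\theta$ is small.

*Step 2. Every $g\in S_{d+k}$ with $|g|\le M$ and at most $k$ knots in $I_2$ satisfies*

$$D(g)\ge D(g_0)-a^2\eta w,\qquad L_n(g)\ge L_n(g_0)-a^2\eta w-2W_n.\tag{18}$$

Let $h:=g-g_0$. Since $g_0$ is constant on $I_2$, Lemma 3.4(b) gives $\langle u_i,h\rangle=0$ for all but at most $k$ indices $i\ge1$. For the remaining ones, Lemma 3.4(a) with $I=I_2$ gives $|\langle u_i,h\rangle|\le Cw^s\|h\|$. As $f-g_0=a(1-\eta)\sum_{i\ge1}u_i$, we obtain

$$D(g)-D(g_0)=\|h\|^2-2\langle f-g_0,h\rangle\ge\tfrac12\|h\|^2-Cw^{2s}.$$

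For small $\theta$, (18) follows from (15) and from (13) with $\kappa=1/2$.

*Step 3. With $P_f$-probability tending to one,*

$$\min_{i\ge1}L_n(g_i)\le L_n(g_0)-2a^2\eta w.\tag{19}$$

For large $n$ the functions $f_i:=f+4a\eta u_i$, $i\ge1$, are densities. They satisfy the assumptions of Lemma 3.3, by the choice of $c_1$ and because the $u_i$ have disjoint supports. Keep $\nu_n$ centred at $f$. Under $f_i$, the variable $\nu_n(u_i)$ has mean $4a\eta w$ and variance at most $Cw/n=o(\eta^2w^2)$.

By Chebyshev's inequality, the event $\{\max_{i\ge1}\nu_n(u_i)\ge3a\eta w\}$ has probability tending to one under $f_i$, uniformly in $i$. By Lemma 3.3 the same is true under $f$. Chebyshev's inequality also gives $P_f(\nu_n(u_0)\le a\eta w)\to1$. By (16),

$$L_n(g_i)-L_n(g_0)=2a^2\eta w-2a\nu_n(u_i)+2a\nu_n(u_0),$$

and (19) follows.

To conclude, note that $\mathbb EW_n+1/n=o(\eta w)$. So (18) and (19) show that, with probability tending to one, $\hat f_n$ has more than $k$ knots in $I_2$ and hence satisfies (17). On the complementary event, the first inequality of (18) still holds. Since $e_d(f)\le D(g_0)$,

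$$\mathbb E_fD(\hat f_n)-e_d(f)\ge(1-o(1))\,a^2\eta w,$$

and (15) completes the proof. □

## 5. EXAMPLES

Table 1 shows the rates of Theorem 3.1 for the most common orders.

| Class | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|---|
| step functions, $d\ge2$ | $n^{-1/2}$ | $n^{-2/3}$ | $\lambda_n$ | $\lambda_n$ | $\lambda_n$ | $\lambda_n$ |
| linear splines, $d\ge4$ | $n^{-1/2}$ | $n^{-4/7}$ | $n^{-2/3}$ | $\lambda_n$ | $\lambda_n$ | $\lambda_n$ |
| quadratic splines, $d\ge6$ | $n^{-1/2}$ | $n^{-6/11}$ | $n^{-4/7}$ | $n^{-2/3}$ | $\lambda_n$ | $\lambda_n$ |
| cubic splines, $d\ge8$ | $n^{-1/2}$ | $n^{-8/15}$ | $n^{-6/11}$ | $n^{-4/7}$ | $n^{-2/3}$ | $\lambda_n$ |

**Tab. 1.** Exact order of the minimax regret for fixed $d$ and $k$; $\lambda_n=(\log n)/n$.

For step functions the optimal rates are attained by histograms that are densities. Indeed, project the estimate onto the convex set of densities with the same cells. This set contains the cell averages of $f$, so the error does not increase.

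By (2), the splines with distinct knots are dense in $S_d$. Neither $e_d(f)$ nor the minimax regret changes if only these are allowed. For $q=2$ they are the univariate networks with one hidden layer of $d$ rectified linear units and an affine term. The second row of the table thus gives the value of one, two and three additional units.

We have not determined how the constants depend on $d$, nor all the rates for $d<2q$. Both estimators use the bound $B$, and we make no claim about the cost of computing them.
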